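\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Almost Sure Purity Constraints under Continuous Measurements and Bounded Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether bounded Hamiltonian feedback can enforce, with probability one, a lower bound on the purity of a continuously measured quantum system. The plant has $n$ levels and one diffusive channel, with a Hermitian coupling of simple spectrum, efficiency $\eta$ and no other noise. Every Hamiltonian of norm at most $K/2$ is available. For $n\geq3$ and any $K>0$ we construct a feedback that keeps the largest eigenvalue of the filter within $C(e^{-\gamma t}+1-\eta)$ of one, almost surely, from any initial state of full rank. Here $C$ depends on the coupling, on $K$ and on that state. From the maximally mixed state the order $1-\eta$ is optimal. For $n=2$ no bounded feedback guarantees more purity than no feedback at all. Finally, for a qubit with $\eta<1$ and an unbiased initial state of Bloch length below $\sqrt\eta$, we find the least probability of violating the constraint on a long but subexponential horizon. It is $\exp(-(I+o(1))K^2)$ as $K\to\infty$, with $I$ given explicitly by the Airy function.
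\end{abstract}

\maketitle

\section{Introduction}

Mulero-Mart\'{\i}nez and Molina-Vilaplana \cite{MM} derived a Pontryagin principle for the Belavkin filter. Their admissible controls must satisfy a prescribed state constraint, and they propose constrained problems as the next application of the principle. How far this can go depends on a prior question, namely whether any admissible control exists. A constraint on the filter has to hold on very unlikely measurement records too, and a bounded Hamiltonian cannot cancel white noise. We study the question for purity, which a Hamiltonian can influence only indirectly.

Purification has mostly been studied on average or with unlimited control strength. Without feedback it occurs asymptotically, under mild conditions and at a random speed \cite{MK}. Jacobs \cite{Jacobs} showed that a qubit purifies deterministically if it is kept unbiased to the measurement, which requires a Hamiltonian proportional to white noise. Later work treats higher dimensions, again with unlimited strength \cite{CJ}; optimality for averaged criteria \cite{WR,WB}; inefficient detection \cite{Li}; and average performance with restricted Hamiltonians \cite{Griffith,BJ}. Recent bounds concern moments of a determinant-based impurity \cite{Liu} and the probability of exceeding a speed limit \cite{Kobayashi}. Gaussian states of an oscillator have deterministic purity \cite{DJ}, but that system is infinite dimensional. Stochastic viability theory \cite{BPQR} tests whether a controlled diffusion can be kept in a given set, and leaves the task of finding such a set. We know of no earlier construction that purifies a finite system at a deterministic rate with a bounded Hamiltonian.

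In the model of Section~\ref{sec:problem} the answer depends on the dimension. With three or more levels, an arbitrarily weak feedback purifies the state at a deterministic exponential rate, down to a floor of order $1-\eta$. With two levels, bounded feedback gives no almost sure improvement, however strong it is. For a qubit the constraint must therefore be relaxed to a chance constraint, and we obtain the exact exponent of its best level in the regime stated in Theorem~\ref{thm:rate}.

Section~\ref{sec:problem} states the problem and a lower bound on the impurity that holds for every control. Section~\ref{sec:frame} constructs the feedback for $n\geq3$. Section~\ref{sec:qubit} treats the qubit, with the Airy function calculations deferred to the Appendix. Section~\ref{sec:conclusions} concludes.

\section{Constrained Quantum Control Problem}\label{sec:problem}

Let $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$ with $\ell_1<\dots<\ell_n$, and let $0<\eta\leq1$. With $\hbar=1$, the filter and the record are
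\begin{align}
d\rho&=\Big(-i[H_t,\rho]+L\rho L-\tfrac12\{L^2,\rho\}\Big)dt+\sqrt\eta\,\big(\{L,\rho\}-2\tr(L\rho)\rho\big)dW,\label{filter}\\
dY&=2\sqrt\eta\,\tr(L\rho)\,dt+dW.\nonumber
\end{align}
For $\eta=1$ this is the filter of \cite{MM} with a Hermitian coupling. As usual $\rho=\tilde\rho/\tr\tilde\rho$, where $\tilde\rho$ solves a linear equation whose Stratonovich form is
\begin{equation}\label{linear}
d\tilde\rho=\big(-i[H_t,\tilde\rho]-\{L^2,\tilde\rho\}+(1-\eta)\mathcal E(\tilde\rho)\big)dt+\sqrt\eta\,\{L,\tilde\rho\}\circ dY,
\end{equation}
with $\mathcal E(\rho)=L\rho L+\frac12\{L^2,\rho\}$. States of full rank keep full rank. We write $p(\rho)$ and $p_{\min}(\rho)$ for the largest and smallest eigenvalues, and measure purity by $p$.

\begin{definition}
A control is a progressively measurable Hermitian process $H_t$, with almost surely locally integrable norm, on a filtered space where $W$ is a Wiener process. It belongs to $\U_K$ if $\|H_t\|\leq K/2$. The purity guaranteed at time $T$ is
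\[
G_K(T,\rho_0)=\sup_{H\in\U_K}\ \operatorname{ess\,inf}\ p(\rho_T).
\]
\end{definition}

Here $H_t$ is the total Hamiltonian, so a free Hamiltonian counts towards the bound. Our impossibility results allow any filtration. The controls that we construct are adapted to $W$, as required in \cite{MM}. A constraint $p(\rho_T)\geq\vartheta$ has admissible controls in $\U_K$ if $\vartheta<G_K$, and has none if $\vartheta>G_K$.

The following bound extends to any dimension the known threshold $\sqrt\eta$ for the Bloch length of a qubit \cite{Li}.

\begin{proposition}\label{prop:floor}
For every control and every $T$,
\[
\operatorname{ess\,inf}\,p(\rho_T)\leq p_*:=\max\{p(\rho_0),(1+\sqrt\eta)/2\}.
\]
\end{proposition}

\begin{proof}
We may assume $p_*<1$. Where $p=p_1>1/2$, this eigenvalue is simple. In an eigenbasis of $\rho$, It\^o's formula and second order perturbation theory give
\[
dp_1=\sum_{j>1}|L_{1j}|^2\,\frac{\eta(p_1+p_j)^2-(p_1-p_j)^2}{p_1-p_j}\,dt+2\sqrt\eta\,p_1\big(L_{11}-\tr L\rho\big)dW.
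\]
The volatility is bounded. The drift is nonpositive for $p_1\geq p_*$, because $(p_1-p_j)/(p_1+p_j)\geq2p_1-1\geq\sqrt\eta$.

Fix $\delta>0$. Take a nonincreasing $C^2$ function $g$ that equals one on $[0,p_*]$, vanishes exactly on $[p_*+\delta,\infty)$, and is convex on $[p_*+\delta/2,\infty)$. Then $g''\geq-Cg$, so the drift of $g(p(\rho_t))$ is at least $-C'g(p(\rho_t))$. Hence $\mathbb E\,g(p(\rho_T))\geq e^{-C'T}>0$, and $p(\rho_T)<p_*+\delta$ with positive probability.
\end{proof}

\section{Almost Sure Purification with Three or More Levels}\label{sec:frame}

Let $n\geq3$. The controller will hold the state near a discrete Gaussian packet of fixed width and moving centre. Two standard ideas are used: the change of variables that removes the noise from a filter \cite{Clark}, and the Gram--Schmidt frame of the finite Toda flow \cite{Moser}.

\subsection{Moving Frame}

For $M>0$ put $\psi_i=\exp(-M\ell_i^2/2)$. For $s\in\mathbb R$ the vectors $e^{sL}L^k\psi$, $0\leq k<n$, are linearly independent. Let $\phi_0(s),\dots,\phi_{n-1}(s)$ be their Gram--Schmidt orthonormalization, and let $O(s)$ be the matrix with these columns. For real $\mu$ write
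\[
N(s,\mu)=O(s)^T(L-\mu)^2O(s)=N_-+N_d+N_+,
\]
where the three terms are the strictly lower, diagonal and strictly upper parts.

\begin{lemma}\label{lem:frame}
For every $K>0$ there are $M,g>0$ and a smooth bounded function $\mu(s)$ such that, for all $s$, the matrix $N=N(s,\mu(s))$ satisfies
\[
N_{kk}-N_{00}\geq g\quad(k\geq1),\qquad\|N_--N_+\|\leq K/2.
\]
\end{lemma}

\begin{proof}
Call $\mu$ \emph{good} at $s$ if $N_{kk}>N_{00}$ for all $k\geq1$ and $\|N_--N_+\|<K/2$. Both $N_{kk}-N_{00}$ and $N_\pm$ are affine in $\mu$, so the good values form an interval.

Put $\pi_i=\phi_0(s)_i^2\propto\exp(-M(\ell_i-s/M)^2)$. The span of $\phi_0,\dots,\phi_{k-1}$ consists of the vectors $(\sqrt{\pi_i}\,P(\ell_i))_i$ with $\deg P<k$. Taking for $P$ the Lagrange polynomials on a set $S$ of $k$ nodes gives the following fact.

$(*)$ If $\max_{i\notin S}\pi_i/\min_{i\in S}\pi_i\to0$, then this span converges to $\operatorname{span}\{e_i:i\in S\}$.

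We claim that for large $M$ every $s$ has a good $\mu$. Otherwise there are $M_j\to\infty$ and points $s_j$ with none. Pass to a subsequence along which the frames converge and $s_j/M_j$ converges in $[-\infty,\infty]$. Let $\bar\mu$ be the point of $[\ell_1,\ell_n]$ nearest to that limit. If $|\ell_i-\bar\mu|<|\ell_l-\bar\mu|$, then $\pi_l/\pi_i\to0$. By $(*)$, the limiting $\phi_k$ are eigenvectors of $(L-\bar\mu)^2$, in nondecreasing order of eigenvalue. So the limit of $N(s_j,\bar\mu)$ is diagonal. If its lowest eigenvalue is simple, then $\bar\mu$ is good for large $j$, a contradiction.

Otherwise $\bar\mu$ is the midpoint of two adjacent nodes, and in the limit $N_{00}=N_{11}<N_{kk}$ for $k\geq2$. There is then $\delta>0$ such that, for large $j$ and $|\mu-\bar\mu|\leq\delta$, every condition holds except possibly $N_{11}>N_{00}$. Put $b_k=\phi_k^TL\phi_k$. In the limit $b_0+b_1=2\bar\mu$, and there are two cases.

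If the limit of $b_0$ differs from $\bar\mu$, the limiting affine function $\mu\mapsto N_{11}-N_{00}$ vanishes at $\bar\mu$ and has slope $-2(b_1-b_0)\neq0$. One of $\bar\mu\pm\delta$ is therefore good for large $j$.

If $b_0\to\bar\mu$, take $\mu=b_0$ for each $j$. Put $a_k=\phi_k^TL\phi_{k-1}$, which is positive by the Gram--Schmidt construction. Since $(L-b_0)\phi_0=a_1\phi_1$,
\begin{equation}\label{third}
N_{11}-N_{00}=\|(L-b_0)\phi_1\|^2-a_1^2\geq a_2^2>0.
\end{equation}
So $b_0$ is good for large $j$, and the claim follows. Inequality \eqref{third} is where the third level is needed.

Now fix such an $M$. By $(*)$, $\mu=\ell_n$ is good for all large $s$ and $\mu=\ell_1$ is good for all large $-s$, with gaps $N_{kk}-N_{00}$ bounded away from zero. Goodness is an open condition in $s$. A finite partition of unity therefore gives a smooth good $\mu(s)$, constant near $\pm\infty$. The uniform gap $g$ follows by compactness.
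\end{proof}

\subsection{Feedback Law}

The controller has one real internal variable and does not need to know $\rho_0$:
\begin{equation}\label{law}
ds=\sqrt\eta\,dY-2\mu(s)\,dt,\quad s_0=0,\qquad H_t=i\,O(N_--N_+)O^T\big|_{s=s_t}.
\end{equation}
The matrix $H_t$ is Hermitian and $H\in\U_K$. The closed loop \eqref{filter}, \eqref{law} has smooth bounded coefficients on the state space, and hence a unique strong solution.

\begin{theorem}\label{thm:sure}
Let $n\geq3$ and $K>0$. There are $C,\gamma>0$, depending only on $L$ and $K$, with the following property. For every $\eta\in(0,1]$ and every $\rho_0$ of full rank, under the feedback \eqref{law}, almost surely for all $t\geq0$,
\[
1-p(\rho_t)\leq1-\phi_0(s_t)^T\rho_t\,\phi_0(s_t)\leq\frac{C}{p_{\min}(\rho_0)}\big(e^{-\gamma t}+1-\eta\big).
\]
If instead $\rho_0=\phi_0(0)\phi_0(0)^T$, the right side can be replaced by $C(1-\eta)$.
\end{theorem}

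\begin{proof}
\emph{Removal of the noise.} Let $B$ have columns $\epsilon^kL^k\psi$, $0\leq k<n$, where $\epsilon>0$ is small and will be fixed below. Then $e^{sL}B=OR$ with $R(s)$ upper triangular. Substitute
\[
\tilde\rho=e^{sL}B\,\hat\rho\,B^Te^{sL}
\]
in \eqref{linear}. The $dY$ terms cancel, and the drift of $s$ changes $-L^2$ into $-(L-\mu)^2+\mu^2$. The feedback was chosen so that
\[
O^T\big(-iH-(L-\mu)^2\big)O=-N_d-2N_+.
\]
After multiplying $\hat\rho$ by a positive scalar function of time, we obtain the ordinary differential equation
\begin{equation}\label{ode}
\frac{d\hat\rho}{dt}=Z\hat\rho+\hat\rho Z^T+(1-\eta)\hat{\mathcal E}(\hat\rho),\qquad Z=N_{00}\mathbb I-R^{-1}(N_d+2N_+)R.
\end{equation}
Here $\hat{\mathcal E}(\hat\rho)=\hat L\hat\rho\hat L^T+\frac12\big(\hat L^2\hat\rho+\hat\rho(\hat L^2)^T\big)$, with the constant matrix $\hat L=B^{-1}LB$. Fix any continuous path $s_t$. Then \eqref{ode} is linear, and its flow preserves positive semidefiniteness.

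\emph{Uniform bounds on $Z$.} The matrix $Z$ is upper triangular, with $Z_{00}=0$ and $Z_{kk}\leq-g$ for $k\geq1$. Let $P_k$ be the monic orthogonal polynomials for the weights $\pi_i$, and put $h_k=\|e^{sL}P_k(L)\psi\|$. Then
\[
R=\operatorname{diag}(h_k)\;U\operatorname{diag}(\epsilon^k),
\]
where $U$ is unit upper triangular and the columns of $U^{-1}$ are the coefficients of the $P_k$. The zeros of $P_k$ lie in $[\ell_1,\ell_n]$, so $U^{-1}$ and $U$ are bounded uniformly in $s$. Since $P_k$ has the least norm among monic polynomials of degree $k$, we have $h_k\leq\|L\|h_{k-1}$. The numbers $N_{jk}h_k/h_j$ with $j<k$ are therefore bounded too. It follows that the entries of $Z$ above the diagonal are $O(\epsilon)$, uniformly in $s$. Fix $\epsilon$ so small that $\epsilon\|L\|\leq1$ and, for all $s$,
\[
Z=\begin{pmatrix}0&\tau^T\\0&Z_1\end{pmatrix},\qquad Z_1+Z_1^T\leq-g\,\mathbb I,\qquad|\tau|\leq\frac{g}{4\sqrt n}.
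\]

\emph{An invariant cone.} Put $\alpha=\hat\rho_{00}$, $\beta=\sum_{k\geq1}\hat\rho_{kk}$ and $q=\beta/\alpha$. Positivity of $\hat\rho$ and \eqref{ode} give
\[
\dot\alpha\geq-2|\tau|\sqrt{\alpha\beta}-C_1(1-\eta)(\alpha+\beta),\qquad
\dot\beta\leq-g\beta+C_1(1-\eta)(\alpha+\beta).
\]
As long as $q\leq n$, it follows that
\[
\dot q\leq-\tfrac g2\,q+C_1(1+n)^2(1-\eta).
\]
We may assume that $1-\eta$ is below a constant depending on $L$ and $K$, since otherwise the theorem holds by enlarging $C$. Then the region $q\leq n$ is invariant, and within it
\begin{equation}\label{q}
q_t\leq q_0e^{-gt/2}+C_2(1-\eta).
\end{equation}
This covers $\rho_0=\phi_0(0)\phi_0(0)^T$, for which $q_0=0$. It also covers $\hat\rho_0=\mathbb I$, for which $q_0=n-1$.

For a general $\rho_0$ of full rank,
\[
C_3^{-1}p_{\min}(\rho_0)\,\mathbb I\leq\hat\rho_0\leq C_3\mathbb I.
\]
Compare with the solution of \eqref{ode} that starts at $\mathbb I$ and uses the same path $s_t$. The flow preserves order, so $q_t$ is at most $C_3^2/p_{\min}(\rho_0)$ times the ratio for that solution.

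\emph{Return to the filter.} In the basis $\phi_k(s)$, the filter is proportional to $R\hat\rho R^T$. The first column of $R$ is $(h_0,0,\dots,0)^T$, and every column has norm at most $h_0$. The total weight of $R\hat\rho R^T$ on $\phi_1,\dots,\phi_{n-1}$ is thus at most $nh_0^2\beta$. If $q\leq1/(4n)$, its weight on $\phi_0$ is at least
\[
h_0^2\big(\sqrt\alpha-\sqrt{n\beta}\big)^2\geq h_0^2\alpha/4.
\]
Hence $1-\phi_0^T\rho\,\phi_0\leq4nq$, and this inequality is trivial for larger $q$. Together with \eqref{q} it proves the theorem, with $\gamma=g/2$.
\end{proof}

Combining the theorem with Proposition~\ref{prop:floor}, we obtain for $n\geq3$, all $K>0$ and all $T$
\begin{equation}\label{twosided}
\frac{1-\sqrt\eta}{2}\leq1-G_K(T,\mathbb I/n)\leq Cn\big(e^{-\gamma T}+1-\eta\big).
\end{equation}
The left side is at least $(1-\eta)/4$, so the floor has the right order. Feedback is essential here. With $H=0$, the eigenvalues of $\rho_T$ are proportional to $\exp(2\sqrt\eta\,\ell_iY_T-2\eta\ell_i^2T)$. The two largest coincide for some value of $Y_T$, so no level above $1/2$ is guaranteed.

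\section{Example: Controlled Qubit}\label{sec:qubit}

For $n=2$, a shift of $L$ and a change of time scale allow us to take $L=\sigma_z/2$. Let $r$ be the length of the Bloch vector and $z$ its vertical component, so that $p=(1+r)/2$. For $|z|<1$ define
\[
\zeta=\operatorname{artanh}z,\qquad c=\frac{|\rho_{12}|}{\sqrt{\rho_{11}\rho_{22}}}.
\]
Then
\begin{equation}\label{r}
r^2=1-\frac{1-c^2}{\cosh^2\zeta}\geq c^2.
\end{equation}
The coordinate $c$ carries no noise, a fact known from \cite{SR}. It\^o's formula gives
\begin{align}
d\zeta&=(\eta\tanh\zeta+uc\cosh\zeta)\,dt+\sqrt\eta\,dW,\label{zeta}\\
d(c^2)&=-\big((1-\eta)c^2+2(1-c^2)\,uc\sinh\zeta\big)\,dt.\label{c}
\end{align}
Here $u_t$ is the component of the angular velocity that turns the Bloch vector towards $z=1$. For controls in $\U_K$ we have $|u_t|\leq K$.

\subsection{Guaranteed Purity}

\begin{proposition}\label{prop:qubit}
Let $n=2$, $|z_0|<1$, $T>0$ and $0\leq K<\infty$. Then
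\[
G_K(T,\rho_0)=\tfrac12\big(1+c_0e^{-(1-\eta)T/2}\big),
\]
and $H=0$ attains this value. In particular $G_K(T,\mathbb I/2)=1/2$, even for $\eta=1$.
\end{proposition}

\begin{proof}
For $H=0$, \eqref{r} and \eqref{c} give $r_T\geq c_T=c_0e^{-(1-\eta)T/2}$.

Now take any $H\in\U_K$. The drift in \eqref{zeta} is bounded until $\zeta$ leaves a bounded interval. By Girsanov's theorem, for each $\delta\in(0,T)$ the event
\[
\big|\zeta_t-\zeta_0\max(0,1-t/\delta)\big|<\delta\quad\text{for all }t\leq T
\]
has positive probability. On this event $\int_0^T|\sinh\zeta|\,dt=O(\delta)$ and $|\zeta_T|<\delta$. By \eqref{r} and \eqref{c}, $r_T^2\leq c_0^2e^{-(1-\eta)T}+O(\delta)$. Let $\delta\to0$.
\end{proof}

\subsection{Least Probability of Violation}

Let $m=-\Ai'/\Ai$, defined to the right of the largest zero of $\Ai$. For $0<c<\sqrt\eta<1$, the Appendix shows that
\begin{equation}\label{xi}
(m^2)'(\xi)=\frac{(1-\eta)c^2}{\eta(1-c^2)}
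\end{equation}
has a unique solution $\xi(c)$, and that $m(\xi(c))>0$. Put
\begin{equation}\label{Lambda}
\Lambda(c)=\frac{c^3}{2\eta^2(1-c^2)\,m(\xi(c))^3}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $0<r_0<r_1<\sqrt\eta<1$, and let the initial Bloch vector be $(r_1,0,0)$. Suppose that $T_K\to\infty$ and $\log T_K=o(K^2)$. Then
\[
\lim_{K\to\infty}\frac1{K^2}\log\inf_{H\in\U_K}\mathbb P\big(r_t<r_0\text{ for some }t\leq T_K\big)=-I,\qquad I=\int_{r_0}^{r_1}\Lambda(c)\,dc.
\]
\end{theorem}

\begin{proof}
We use perturbed exponential test functions, a standard method for large deviations with two time scales \cite{FK}. Put $y=K\zeta$, $v=u/K$ and $a=(1-\eta)c/2$. Work on a compact interval of values of $c$ inside $(0,\sqrt\eta)$. For small $|\varepsilon|$, define $\Lambda_\varepsilon$ by \eqref{Lambda} after multiplying the right side of \eqref{xi} by $1+\varepsilon$. Then $\Lambda_\varepsilon\to\Lambda$ uniformly as $\varepsilon\to0$.

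Let $V'=\Lambda_\varepsilon$ and $f=e^{-K^2V(c)}F(y,c)$. By \eqref{zeta} and \eqref{c}, the drift of $f$ is $K^2e^{-K^2V}\mathcal L_v^KF$, where
\begin{align*}
\mathcal L^K_vF={}&\frac\eta2F_{yy}+\Big(vc\cosh\frac yK+\frac\eta K\tanh\frac yK\Big)F_y\\
&+\Big(\Lambda_\varepsilon F-\frac{F_c}{K^2}\Big)\Big(a+(1-c^2)\,vK\sinh\frac yK\Big).
\end{align*}
Its limit as $K\to\infty$ is
\[
\mathcal L_vF=\frac\eta2F_{yy}+vcF_y+\Lambda_\varepsilon\big(a+(1-c^2)vy\big)F.
\]
The Appendix constructs a function $\Phi(y,c)\in(0,1]$, even and $C^2$ in $y$, with $\Phi(0,c)=1$. The functions $\Phi,\Phi_y,\Phi_{yy},\Phi_c$ are $O(e^{-2|y|})$, and $\Phi_y/\Phi=O(\sqrt{|y|})$ for large $|y|$. For $y\geq0$,
\begin{equation}\label{cell}
\mathcal L_v\Phi=-\varepsilon\Lambda_\varepsilon a\,\Phi+(1+v)D,\qquad D:=c\,\Phi_y+\Lambda_\varepsilon(1-c^2)y\,\Phi\geq0.
\end{equation}
Thus $D$ plays the role of the switching function of the maximum principle. By the symmetry $(y,v)\mapsto(-y,-v)$, it suffices to check each inequality below for $y\geq0$.

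\emph{Upper bound on the probability.} Take $\varepsilon>0$, $V(r_0)=0$ and $F=\Phi+\delta$ with $\delta\in(0,1)$. Rotate about the second Bloch axis with
\[
v=-\max\big(-1,\min(1,y/\delta)\big).
\]
This feedback is Lipschitz in $z$. By \eqref{cell},
\[
\mathcal L_vF=-\varepsilon\Lambda_\varepsilon a\,\Phi+(1+v)D+\delta\Lambda_\varepsilon\big(a+(1-c^2)vy\big).
\]
Choose $y_1\geq1$ with $a-(1-c^2)y_1\leq-1$ on the whole interval. For $y\geq y_1$ we have $v=-1$, so $\mathcal L_vF\leq-\delta\min\Lambda_\varepsilon$. For $y\leq y_1$ the last two terms are $O(\delta)$, because $D(0,c)=0$ and $1+v$ vanishes for $y\geq\delta$. For a small fixed $\delta$, therefore, $\mathcal L_vF$ is bounded above by a negative constant.

Since $vK\sinh(y/K)\leq vy$, the decay of $\Phi_y$ and $\Phi_c$ gives $\mathcal L^K_vF\leq\mathcal L_vF+o(1)$, uniformly in $y$ and $c$. So $\mathcal L_v^KF\leq0$ on $r_0\leq c\leq r_1$ when $K$ is large.

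Let $\theta$ be the first time at which $c=r_0$. Apply It\^o's formula to $f(y,\min(c,r_1))$, whose second argument is absolutely continuous. The drift is nonpositive for $c<r_1$. For $c\geq r_1$ it is at most $CK^2e^{-K^2V(r_1)}$. Since $f\geq\delta$ at time $\theta$,
\[
\delta\,\mathbb P(\theta\leq T_K)\leq C(1+K^2T_K)\,e^{-K^2V(r_1)}.
\]
By \eqref{r}, a violation implies $\theta\leq T_K$. Letting $K\to\infty$ and then $\varepsilon\downarrow0$ shows that the upper limit is at most $-I$.

\emph{Lower bound on the probability.} Take $\varepsilon<0$, $0<r_-<r_0$ and $r_1<r_+<\sqrt\eta$. Set $V(r_-)=0$ and $F=\Phi-\delta$ on the bounded region
\[
\mathcal O=\{r_-<c<r_+,\ \Phi>\delta\}.
\]
By \eqref{cell},
\[
\mathcal L_vF=|\varepsilon|\Lambda_\varepsilon a\,\Phi+E_v,\qquad E_v=(1+v)D-\delta\Lambda_\varepsilon\big(a+(1-c^2)vy\big).
\]
There is a number $y_2$, independent of $\delta$, such that $E_{-1}\geq0$ and $E_1\geq0$ at all points of $\mathcal O$ with $y\geq y_2$. The first inequality is immediate. For the second, $\delta<\Phi$ gives
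\[
E_1\geq\Phi\,\big(2c\,\Phi_y/\Phi+\Lambda_\varepsilon(1-c^2)y-\Lambda_\varepsilon a\big),
\]
and $\Phi_y/\Phi=O(\sqrt y)$. As $E_v$ is affine in $v$, it is nonnegative there for all $|v|\leq1$. For $y\leq y_2$ we have $E_v\geq-C\delta$, because $D\geq0$.

Hence, for a small fixed $\delta$, $\mathcal L_vF\geq\frac12|\varepsilon|\Lambda_\varepsilon a\,\Phi$ on $\mathcal O$. On $\mathcal O$ we also have $\Phi>\delta$, and $\mathcal L_v^KF\to\mathcal L_vF$ uniformly. So there is $\kappa>0$ such that $\mathcal L_v^KF\geq\kappa F$ for all large $K$ and all $|v|\leq1$.

Take any $H\in\U_K$, and let $\theta$ now be the exit time from $\mathcal O$, capped at $T_K$. Up to time $\theta$, the process $e^{-\kappa K^2t}f$ is a submartingale with values in $[0,1]$. It vanishes where $\Phi=\delta$. Optional stopping gives
\[
(1-\delta)e^{-K^2V(r_1)}\leq\mathbb P(c_\theta=r_-)+e^{-K^2V(r_+)}+e^{-\kappa K^2T_K}.
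\]
The last two terms are negligible compared with the left side, since $V(r_+)>V(r_1)$ and $T_K\to\infty$. On $\{c_\theta=r_-\}$ we have $|\zeta_\theta|=O(1/K)$, so \eqref{r} gives $r_\theta<r_0$ for large $K$. All these estimates are uniform in $H$. The lower limit is therefore at least $-V(r_1)$. Let $\varepsilon\uparrow0$ and $r_-\uparrow r_0$.
\end{proof}

The theorem also limits unbounded controls. In the same setting, suppose that a control keeps $r_t\geq r_0$ almost surely for all $t$. Replace it by zero whenever its norm exceeds $K/2$. The new control lies in $\U_K$, and it can violate the constraint only if a replacement has occurred. So the original control exceeds the norm $K/2$ before time $T_K$ with probability at least $\exp(-(I+o(1))K^2)$.

\section{Conclusions}\label{sec:conclusions}

For one Hermitian channel with simple spectrum, the scope of a Pontryagin principle with almost sure purity constraints depends on the dimension. For a qubit with bounded controls, any lower bound on purity that feedback can enforce is already enforced by the zero Hamiltonian. Theorem~\ref{thm:rate} gives the exponent of the unavoidable risk below the threshold $\sqrt\eta$. With three or more levels and efficiency close to one, there are constraints that arbitrarily weak feedback can meet and the zero Hamiltonian cannot. Their best level is determined up to a constant factor by \eqref{twosided}.

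We have addressed feasibility and have not derived a multiplier rule for the feasible problems. It also remains to find the best constant in \eqref{twosided}, and to treat low efficiencies, additional decoherence and restricted sets of control Hamiltonians.

\appendix
\section{The Airy Test Function}

The zeros $\xi_1>\xi_2>\cdots$ of $\Ai$ are real. The Airy equation and the Hadamard product of $\Ai$ \cite{DLMF} give, for $\xi>\xi_1$,
\[
m'(\xi)=m(\xi)^2-\xi=\sum_k(\xi-\xi_k)^{-2}.
\]
So $m$ is increasing and concave. Moreover
\[
(m^2)'=1+m''=1-2\sum_k(\xi-\xi_k)^{-3}
\]
increases from $-\infty$ to $1$, with positive derivative.

For $c$ in a compact subinterval of $(0,\sqrt\eta)$ and small $|\varepsilon|$, the right side of \eqref{xi} times $1+\varepsilon$ lies in $(0,1)$. The perturbed equation therefore has a unique solution $\xi$, which is smooth in $(c,\varepsilon)$. Since $2mm'>0$ at this point, $m(\xi)>0$. Define
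\[
\omega=\frac{c}{\eta\,m(\xi)},\qquad\Phi(y,c)=e^{c|y|/\eta}\,\frac{\Ai(\omega|y|+\xi)}{\Ai(\xi)}.
\]
Then $\Lambda_\varepsilon(1-c^2)=\eta\omega^3/2$. For $y\geq0$,
\[
\Phi_y/\Phi=c/\eta-\omega\,m(\omega y+\xi).
\]
This vanishes at $y=0$ and is negative for $y>0$. Hence $\Phi$ is $C^2$ in $y$ and $\Phi\leq1$. The decay and growth bounds used in Section~\ref{sec:qubit} follow from $\log\Ai(x)\sim-\frac23x^{3/2}$ and $m(x)\sim\sqrt x$.

Using the Airy equation and $c/\eta=\omega\,m(\xi)$, we find for $y\geq0$
\[
\frac\eta2\Phi_{yy}-c\,\Phi_y=\frac\eta2\big(\omega^3y-\omega^2m'(\xi)\big)\Phi=\Lambda_\varepsilon\big((1-c^2)y-(1+\varepsilon)a\big)\Phi.
\]
The last step uses the equation for $\xi$. This is the identity in \eqref{cell} for $v=-1$, and the coefficient of $v$ in $\mathcal L_v\Phi$ is $D$.

Finally, $D/\Phi$ is convex in $y\geq0$ because $m$ is concave. It vanishes at $y=0$, where its derivative is
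\[
\frac{\eta\omega^3}{2}\big(1-(m^2)'(\xi)\big)>0.
\]
Therefore $D\geq0$.

\end{document}
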